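# On Multi-Armed Bandit with Privately Impatient Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit model of Shao and Fang (2024), an arm leaves for good once it has gone unpulled for too long, and the learner knows how long. We ask what happens when each arm reports its own patience and wants as many pulls as possible. Suppose there are $K$ arms, every patience is at least $b$ with $3\le b\le K$, and the load factor is moderate. For long enough horizons $T$, we prove that the minimax regret of truthful mechanisms without money is

$$\Theta\big(\sqrt{KT}\,(K/b)^{1/4}\big),$$

with no logarithmic factors. For constant $b$ this is $K^{3/4}\sqrt T$, against $\tilde O(\sqrt{KT})$ when patience is known and $\Omega(T)$ when reports are ignored. The lower bound covers randomized and approximately truthful mechanisms. In our optimal mechanism, the reports decide when an arm is pulled but not how many times. We also treat arms that discount future pulls.

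## 1. Introduction

In a Multi-Armed Bandit (MAB) problem, a learner repeatedly chooses among options of unknown quality. On online platforms these options are often people or firms, who are free to walk away. Shao and Fang (2024) model this by giving arm $k$ a patience $m_k$: after $m_k$ consecutive rounds without a pull, the arm is lost. Their FC-SE algorithm pulls each arm often enough to retain it until it can be eliminated.

This requires knowing the patience. Shao and Fang show that regret is linear without such knowledge, and suggest obtaining it by negotiating with the arms (their Appendix H). However, arms leave precisely because they value pulls, and this also gives them a reason to negotiate dishonestly.

**Example 1 (Crowdsourcing).** A platform asks its workers how long they will wait between jobs. A worker who would wait for a month can answer "one day", and then receives daily work for as long as the platform remains unsure of her quality.

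**Example 2 (Online Advertising).** A publisher promises frequent displays to advertisers who threaten to withdraw. An advertiser with no intention of withdrawing loses nothing by making the same threat.

The learner cannot simply treat everyone as impatient, because there are not enough rounds to do so. We therefore ask two questions: *1) Can patience be elicited truthfully, without money, by an algorithm with sublinear regret? 2) How much regret does this cost?*

### 1.1. Our Contributions

Let $b$ be a public lower bound on patience. Write $L=K/b$ for the load factor that would result if every arm claimed patience $b$.

- We show that every truthful mechanism has regret $\Omega(\min\{K^{1/3}T^{2/3},\sqrt{KT}L^{1/4}\})$. This holds even if a lie may gain $T/(16K\sqrt L)$ pulls.
- We design the Tournament with Fixed Allowances (TFA), which is exactly truthful and has regret $O(\sqrt{KT}L^{1/4})$. The bounds match up to absolute constants for $T\ge K\max\{2,L^{3/2}\}$. For shorter horizons they differ by a factor $O(\ln^{1/3}(2L))$.
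- For arms that discount pulls with half-life $H$, we show that an additional regret of order $T\sqrt{K/H}$ is necessary, and that it is sufficient up to a factor $\sqrt{\ln L}$.

### 1.2. Related Work

The closest work is that of Shao and Fang (2024). They note that a known lower bound on the patience vector suffices when that lower bound can itself be scheduled. For a common bound $b$, this means $L\le1$. Our results concern $L\ge1$. Ben-Porat and Torkan (2023) study a related model in which arms need a given minimum exposure in each phase. We know of no earlier work that elicits departure thresholds from bandit arms.

In other bandit models with strategic arms, the arms withhold rewards (Braverman et al., 2019), inflate them (Feng et al., 2020), replicate themselves (Shin et al., 2022), or manipulate click rates (Kleine Buening et al., 2024). In pay-per-click auctions, deterministic truthful mechanisms have regret of order $T^{2/3}$ (Devanur & Kakade, 2009; Babaioff et al., 2014), and randomization removes this penalty (Babaioff et al., 2015). The penalty in our setting survives randomization. Appendix A credits the techniques that we borrow.

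## 2. Preliminaries

There are $K$ arms and a known horizon $T$. The rewards of arm $k$ are i.i.d., with mean $\mu_k\in[0,1]$ and 1-sub-Gaussian noise. Let $k^*$ be an optimal arm and $\Delta_k=\mu_{k^*}-\mu_k$. In each round $t$ the learner must pull an available arm $a_t$. We write $T_k(t)$ for the number of pulls of arm $k$ up to round $t$. The regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{a_t}$.

Suppose arm $k$ was last pulled in round $t_0$, where $t_0=0$ initially. If it is not pulled in rounds $t_0+1,\dots,t_0+m_k$, it leaves permanently. The learner observes departures. The load factor is $l(\boldsymbol m)=\sum_k1/m_k$, and $m_k=\infty$ is allowed.

The learner knows only that $\boldsymbol m$ belongs to

$$\mathcal M=\big\{\boldsymbol m\in\{b,b+1,\dots,\infty\}^K:\ l(\boldsymbol m)\le\lambda\big\},$$

where $b$ is an integer and

$$3\le b\le K,\qquad \frac1b\le\lambda\le\frac45-\frac1b .$$

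The lower bound on $\lambda$ lets an arm really have patience $b$. The upper bound ensures that a single false report keeps the load at most $4/5$. For $b\ge10$ one may take $\lambda=0.7$, which exceeds the load $\ln2$ up to which Shao and Fang guarantee a feasible cycle. Our bounds do not depend on $\lambda$, and all hidden constants are absolute.

Before round 1, each arm $k$ submits a report $r_k\in\{b,b+1,\dots,\infty\}$. A *mechanism* assigns a possibly randomized bandit policy to every report vector $\boldsymbol r$. Departures follow the true vector $\boldsymbol m$. The utility of arm $k$ is $U_k=T_k(T)$.

**Definition 2.1.** A mechanism is *$\eta$-truthful* if, for all reward distributions, all $\boldsymbol m\in\mathcal M$, all $k$ and all $r_k$,

$$\mathbb E[U_k\mid\text{reports }(r_k,\boldsymbol m_{-k})]\le\mathbb E[U_k\mid\text{reports }\boldsymbol m]+\eta .$$

It is *truthful* if it is $0$-truthful.

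Under a truthful mechanism, honesty is an equilibrium whatever the arms believe about the rewards. The *worst-case regret* of a mechanism is the supremum of $R_T$ over reward distributions and $\boldsymbol m\in\mathcal M$, under honest reports. Let $R^*_T$ be its infimum over truthful mechanisms.

Our main theorems use two known results.

**Lemma 2.2** (Kawamura, 2026, Theorem 1). *If positive integers $q_1,\dots,q_N$ satisfy $\sum_i1/q_i\le5/6$, then there are disjoint sets $Z_1,\dots,Z_N\subseteq\mathbb Z$ such that every $q_i$ consecutive integers include an element of $Z_i$.*

**Lemma 2.3** (Kaufmann et al., 2016, Lemma 1, with Pinsker's inequality). *Run a fixed policy on unit-variance Gaussian arms. If $\sigma$ is a bounded stopping time and the event $E$ is determined by the history up to $\sigma$, then*

$$|P_{\boldsymbol\mu}(E)-P_{\boldsymbol\mu'}(E)|\le\frac12\Big(\sum_j(\mu_j-\mu_j')^2\,\mathbb E_{\boldsymbol\mu}T_j(\sigma)\Big)^{1/2}.$$

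Lemma 2.3 applies here whenever $\boldsymbol m$ and $\boldsymbol r$ are fixed, because departures are then determined by past pulls.

## 3. Hardness of Elicitation and Limitations of Existing Approaches

The proofs for Sections 3.1 and 3.2 are in Appendix B.

### 3.1. Negative Result When Reports Are Ignored

Ignoring the reports removes any reason to lie, but it fails as soon as $L>1$. The following is a variant of Proposition H.1 of Shao and Fang.

**Proposition 3.1.** *A mechanism whose policy does not depend on the reports has worst-case regret at least $(1-1/L)T$.*

### 3.2. A Lower Bound for All Truthful Mechanisms

**Theorem 3.2.** *Let $T\ge2K$ and $\eta\le T/(16K\sqrt L)$. Every $\eta$-truthful mechanism has worst-case regret at least*

$$\frac1{72}\min\big\{K^{1/3}T^{2/3},\ \sqrt{KT}\,L^{1/4}\big\}.$$

*Proof Sketch.* Suppose the learner aims for regret of order $T/\sqrt n$, and one arm claims patience $b$. Before letting this arm go, the learner must either sample it about $n$ times or find a clearly better arm. Merely retaining it gives it $n$ pulls within $nb$ rounds. That is too short to find a single arm that beats all the others by about $\Delta=\sqrt{L/n}$.

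On such an instance, a typical suboptimal arm can obtain order $n$ pulls by lying, so it must receive as many when honest. This costs $Kn\Delta=K\sqrt{Ln}$. Balancing it against $T/\sqrt n$ gives the rate $\sqrt{KT}L^{1/4}$. □

The cost $K\sqrt{Ln}$ is paid on an instance where *every arm is infinitely patient*. It arises only because each arm could have claimed otherwise.

### 3.3. Analysis of FC-SE Algorithm

Suppose $\lambda\le0.68$, and run FC-SE on the reports capped at $100K$. With honest reports, the capped load is below $\ln2$. Theorems 4.1 and 4.4 and Remark 4.5 of Shao and Fang then give a cycle of length at most $100K$ and regret $O(K+\sqrt{KT\ln T})$. Comparing this with Theorem 3.2 yields the following.

**Corollary 3.3.** *Let $\lambda\le0.68$, $T\ge KL^{3/2}$ and $L\ge C\ln^2T$, where $C$ is a large absolute constant. Under this version of FC-SE, there is an instance on which an arm gains more than $T/(16K\sqrt L)$ expected pulls by lying.*

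## 4. Our Algorithm

We fix a tournament whose outcome does not depend on the reports. Each losing arm receives an *allowance* of pulls, determined by the matches in which it took part. The allowance is large enough to retain the arm for as long as the tournament needs it, whatever it reports. Any unused part is paid out afterwards, so a lie gains nothing.

The difficulty is to keep the allowances small. If the matches were played in a fixed order, an arm of patience $b$ might wait for all $K$ arms to be sampled $n$ times, collecting $Ln$ pulls meanwhile. We instead let each arm advance the matches that decide its own fate, at a speed inversely proportional to its report. An impatient arm is then pulled more frequently, but for a shorter time.

### 4.1. The Tournament

Let $J=\lceil\log_2K\rceil$ and $d=\max\{1,\lceil\log_2L\rceil\}$. Thus $2^J<2K$, $L\le2^d\le2L$ and $d\le J$.

The tournament has $S$ stages and $2^J$ positions. Position $i$ initially holds the arm $x_{i,0}=i$ if $i\le K$, and $x_{i,0}=i-K$ otherwise. Stage $s$ produces a *champion* $w_s$. For $s\le0$, let $w_s$ be arm 1.

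A *match* $v=(s,h,i)$ has a stage $s\in[S]$, a height $h\in\{0,\dots,J\}$ and an index $i\in[2^{J-h}]$. Its sample size and weight are

$$n_v=2^{s+\lfloor h/2\rfloor},\qquad W_v=2^{s+\min\{h,d\}}.$$

The match draws $n_v$ fresh samples for each of its *seats* and outputs one of the seated arms. An arm may occupy several seats, which are sampled separately. Ties and free choices are resolved by a fixed order.

- **Screening ($h=0$).** The seats hold the incumbent $x_{i,s-1}$ and the champion $w_{s-d}$. The output $x_{i,s}$ is the champion if its empirical mean exceeds the incumbent's by more than $\theta_s=2\sqrt{(S-s)/2^s}$. Otherwise it is the incumbent.
- **Knockout ($h\ge1$).** The seats hold the outputs of $(s,h-1,2i-1)$ and $(s,h-1,2i)$, and the champion $w_{\min\{s-d+h,\,s-1\}}$. The output is the arm with the highest empirical mean.

The champion $w_s$ is the output of $(s,J,1)$, and $w_S$ is the *winner*. Seating champions removes bad arms before they reach heavy matches. Using champions from earlier stages keeps the wait for them short.

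The allowance of arm $k$ is

$$A_k=\sum_v\big(\text{number of seats of }v\text{ occupied by }k\big)\,(n_v+8400\,W_v).\tag{1}$$

### 4.2. TFA Algorithm

**The calendar.** Suppose $l(\boldsymbol r)\le4/5$, and let $p_k=\min\{r_k,100K\}$. For each arm $k$, create a *visit* task of period $p_k$ and a *work* task of period $100p_k$. Add one *common* task of period $100$. The total density is at most $1.01(0.8+0.01)+0.01<5/6$, so Lemma 2.2 assigns rounds, which we call slots, to these tasks.

We thin the visit slots of each arm $k$. Starting from $t_0=0$, retain as $t_{j+1}$ its last visit slot in $(t_j,t_j+p_k]$. Then

$$t_{j+1}-t_j\le p_k<t_{j+2}-t_j.\tag{2}$$

All discarded and unassigned slots become common slots.

**Status of matches and arms.** A seat is *known* once the match supplying it has finished. Seats holding $x_{i,0}$, or $w_s$ with $s\le0$, are known from the start. An unfinished match is *ready* if all its seats are known. We order matches lexicographically, so the first unfinished match is always ready.

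The *cone* of $v$ consists of $v$ and all matches that lead to it through a chain of seats other than champion seats.

An arm is *needed* if it occupies a known seat of an unfinished match. A needed arm has one such match as its *target*, and keeps that target until it finishes. An arm is *owed* if it is neither needed nor the winner and has received fewer than $A_k$ pulls. Lemma C.2 shows that the learner knows $A_k$ by then.

**Algorithm 1** TFA

```
Input: reports r, number of stages S
If l(r) > 4/5, pull arm 1 throughout. Otherwise build the calendar.
for t = 1, ..., T do
    Assign a target to every needed arm that has no unfinished target
    if t is a visit slot of k, and k is needed, owed or the winner then
        Pull k and discard the reward
    else if t is a work slot of k, k is needed,
            and the cone of its target contains a ready match then
        Draw the next sample of such a match
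    else if some match is unfinished then
        Draw the next sample of the first unfinished match
    else if some arm is owed then
        Pull such an arm
    else
        Pull the winner
end for
```

If TFA ever calls for an arm that has left, it repeats its previous pull until the horizon. This never happens under honest reports.

**Theorem 4.1.** *Let $C_0=4\cdot10^7$, and let $n=2^S\ge2$ satisfy $C_0dKn\le T$. Then TFA has the following properties.*

1. *The law of $(T_1(T),\dots,T_K(T))$ is the same for all reports with $\boldsymbol r\le\boldsymbol m$ coordinatewise and $l(\boldsymbol r)\le4/5$.*
2. *It is truthful.*
3. *Its worst-case regret is $O\big(T/\sqrt n+K\min\{\sqrt{Ln},\,dn\}\big)$.*

Tuning $S$ and applying Theorem 3.2 gives our main result.

**Theorem 4.2.** *For all $T$,*

$$R_T^*=O\big(\min\{(dK)^{1/3}T^{2/3},\ \sqrt{KT}\,L^{1/4}\}\big).$$

*In particular, for $T\ge K\max\{2,L^{3/2}\}$,*

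$$R_T^*=\Theta\big(\sqrt{KT}\,(K/b)^{1/4}\big).$$

Both theorems are proved in Appendix C.

### 4.3. Extension: Arms That Discount Future Pulls

TFA pays patient arms late, which is less attractive if they discount the future. Replace the utility in Definition 2.1 by

$$U_k=\sum_{t\le T}2^{-t/H}\,\mathbb I\{a_t=k\},$$

where the half-life $H$ is public. Let $R^*_{T,H}$ be the resulting minimax regret of truthful mechanisms.

**Theorem 4.3.** *Let $L\ge10$, $T\ge KL^{3/2}$ and $K\le H\le T$. For absolute constants $c,C>0$,*

$$c\Big(\sqrt{KT}L^{1/4}+T\sqrt{K/H}\Big)\le R^*_{T,H}\le C\Big(\sqrt{KT}L^{1/4}+T\sqrt{(K\ln L)/H}\Big).$$

Up to a logarithmic factor, discounting is therefore harmless exactly when $H$ is at least of order $T/\sqrt L$. A fixed half-life forces linear regret. The proof is in Appendix D.

## A. Details of Related Work

**Best-arm selection.** Knockout tournaments whose sample sizes grow with height appear in Feige et al. (1994) and Falahatgar et al. (2017), and are related to median elimination (Even-Dar et al., 2006). Screening against an approximately best arm follows Karnin et al. (2013). Margins that shrink towards the final accuracy follow Audibert and Bubeck (2009) and Auer and Ortner (2010). We add the delayed champions, the report-dependent order of play, and the allowances.

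**Scheduling and incentives.** Retaining a fixed set of arms forever is the pinwheel problem of Holte et al. (1989). Azar et al. (2015) elicit job deadlines, using payments and without learning. Compensating an agent for what it could gain by lying is the classical idea of information rent (Myerson, 1981), which we pay in pulls. Deciding one agent's outcome from a small part of a fixed computation is in the spirit of Hassidim et al. (2016).

## B. Proofs for the Hardness Results

In this appendix, rewards are Gaussian with variance one, and $\boldsymbol e_k$ is the $k$-th unit vector. Let $\boldsymbol m^k$ have entry $b$ at $k$ and $\infty$ elsewhere, and let $\boldsymbol m^\infty=(\infty,\dots,\infty)$. These vectors all lie in $\mathcal M$. We write $P^k_{\boldsymbol\mu}$ and $P^\infty_{\boldsymbol\mu}$ for the corresponding laws under honest reports, and $R$ for the mechanism's worst-case regret.

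*Proof of Proposition 3.1.* All arms are available in the first $b$ rounds, so the law of these pulls does not depend on $\boldsymbol m$. Under $\boldsymbol\mu=\boldsymbol0$, some arm $k$ is unpulled in these rounds with probability at least $1-b/K$. This probability is the same under $\boldsymbol\mu=\boldsymbol e_k$, since no reward of arm $k$ is observed on the event. On the instance $(\boldsymbol e_k,\boldsymbol m^k)$, the event implies regret $T$. □

Fix a positive integer $n$ with $nb\le T/2$, and let $E_k=\{T_k(nb)\ge n\}$.

**Lemma B.1.** *If $R\le T/(64\sqrt n)$, then $P^k_{\boldsymbol0}(E_k)\ge3/4$ for every $k$.*

*Proof.* Split the first $nb$ rounds into $n$ blocks of length $b$. If $E_k$ fails, some block contains no pull of $k$. Under $\boldsymbol m^k$, the arm has therefore left by the end of round $nb$. With $\varepsilon=1/(4\sqrt n)$, this gives

$$R\ge P^k_{\varepsilon\boldsymbol e_k}(E_k^c)\,\varepsilon T/2,\qquad\text{so}\qquad P^k_{\varepsilon\boldsymbol e_k}(E_k^c)\le1/8 .$$

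Let $\sigma$ be the earlier of round $nb$ and the round of the $n$-th pull of $k$. The history up to $\sigma$ determines $E_k$, and $T_k(\sigma)\le n$. By Lemma 2.3, replacing $\varepsilon\boldsymbol e_k$ by $\boldsymbol0$ changes the probability of $E_k$ by at most $\varepsilon\sqrt n/2=1/8$. □

**Lemma B.2.** *An $\eta$-truthful mechanism satisfies $\mathbb E^\infty_{\boldsymbol\mu}U_k\ge\mathbb E^k_{\boldsymbol\mu}U_k-\eta$. This also holds for discounted utilities.*

*Proof.* Couple two runs with reports $\boldsymbol m^k$, using the same rewards and random choices. The true vector is $\boldsymbol m^\infty$ in the first run and $\boldsymbol m^k$ in the second. The runs agree until arm $k$ leaves in the second, after which it earns nothing there. Hence, under $\boldsymbol m^\infty$, reporting $b$ earns arm $k$ at least $\mathbb E^k_{\boldsymbol\mu}U_k$. Now apply Definition 2.1. □

*Proof of Theorem 3.2.* Let $\Phi$ be the minimum in the statement. Put

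$$x=(T/\Phi)^2=\max\Big\{(T/K)^{2/3},\ \frac{T}{K\sqrt L}\Big\},\qquad n=\max\{1,\lfloor x/2\rfloor\}.$$

Since $1\le x\le T/K$ and $T\ge2K\ge2b$, we have $x/4\le n\le x$ and $nb\le T/2$. Also $\eta\le x/16\le n/4$.

If $R>T/(64\sqrt n)$, then $R>\Phi/64$ and we are done. Otherwise Lemma B.1 applies.

Let $\Delta=\frac13\min\{1,\sqrt{L/n}\}$, and fix $k$. We have $\sum_{j\ne k}T_j(nb)\le nb$. Lemma 2.3 with $\sigma=nb$ and Jensen's inequality therefore give

$$\frac1{K-1}\sum_{j\ne k}P^k_{\Delta\boldsymbol e_j}(E_k)\ge\frac34-\frac\Delta2\sqrt{\frac{nb}{K-1}}\ge\frac34-\frac16\sqrt{\frac K{K-1}}\ge\frac12.\tag{3}$$

Lemma B.2 gives

$$\mathbb E^\infty_{\Delta\boldsymbol e_j}T_k(T)\ge nP^k_{\Delta\boldsymbol e_j}(E_k)-\eta.\tag{4}$$

Average the regret over the $K$ instances $(\Delta\boldsymbol e_j,\boldsymbol m^\infty)$. By (3), (4) and $K-1\ge2K/3$,

$$R\ge\frac\Delta K\sum_j\sum_{k\ne j}\mathbb E^\infty_{\Delta\boldsymbol e_j}T_k(T)\ge\Delta(K-1)\Big(\frac n2-\eta\Big)\ge\frac K{18}\min\{n,\sqrt{Ln}\}.$$

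Finally, $Kx\ge\Phi$ and $K\sqrt{Lx}\ge\Phi$. Since $n\ge x/4$, we obtain $R\ge\Phi/72$. □

## C. Proofs for TFA Algorithm

Generate in advance a *table* of independent rewards, with $n_v$ entries for every match $v$, every seat of $v$, and every arm that could occupy it. Match samples are read from the table, and all other rewards are drawn independently. Each pull reads an unused entry chosen on the basis of the past, so this construction has the correct law.

By induction on the order of matches, **the occupants of all seats, the winner and the allowances are functions of the table alone**.

For reports with $l(\boldsymbol r)\le4/5$, define the *ideal run* to be Algorithm 1 with no departures and no final round. We analyze this run first.

### C.1. Scheduling

**Lemma C.1.**

1. *Stages $1,\dots,s$ require at most $32K2^s$ samples in total.*
2. *The cone of $(s,h,i)$ requires at most $10\cdot2^{s+h}$ samples. Its champion seats hold only champions $w_{s'}$ with $s'\le s-d+h$.*
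3. *$\sum_kA_k<4\cdot10^5\,dK2^S$.*

*Proof.* We use $\sum_{j\ge1}2^{\lfloor j/2\rfloor-j}=2$. Stage $s$ takes $2\cdot2^{J+s}$ screening samples and at most $6\cdot2^{J+s}$ knockout samples. Summing over stages and using $2^J<2K$ proves part 1.

The cone consists of a knockout subtree of height $h$ in stage $s$, together with the screening matches of $2^h$ positions in stages $1,\dots,s$. These take at most $6\cdot2^{s+h}$ and $4\cdot2^{s+h}$ samples, respectively. A match of stage at most $s$ and height at most $h$ seats a champion of index at most $s-d+h$. This proves part 2.

For part 3,

$$\sum_vW_v\le\sum_{s\le S}2^{J+s}\sum_{h\ge0}2^{\min\{h,d\}-h}\le4K2^S(d+2)\le12dK2^S.$$

Each match has at most three seats, so $\sum_kA_k\le(32+3\cdot8400\cdot12\,d)K2^S$. □

**Lemma C.2.** *In the ideal run, each arm is needed during an initial interval of rounds, and its allowance is known when that interval ends. The winner is needed until the tournament ends. Arm $k$ receives at most $A_k$ pulls while it is needed.*

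*Proof.* Every arm is needed initially. An arm obtains a new known seat only by winning a match in which it sits. Once it is not needed, it therefore obtains no further seats, and all terms of (1) are known.

The match $(s,J,1)$ depends on every other match of stage $s$. It also seats $w_{s-1}$, because $J\ge d$. Thus $(S,J,1)$ finishes last, and the winner is needed until then.

We claim that a target $v=(s,h,i)$ of arm $k$ finishes within $4200p_kW_v$ rounds of being assigned. Every 100 rounds include a common slot, which advances the first unfinished match. Moreover, $K=bL\le p_k2^d$. By Lemma C.1(1), all stages up to $s'$ finish by round

$$3200K2^{s'}\le3200\,p_k2^{s'+d}.\tag{5}$$

If $h\ge d$, take $s'=s$ in (5). Then $v$ finishes by round $3200p_kW_v$.

If $h<d$, take $s'=s-d+h$. By (5) and Lemma C.1(2), all champion seats in the cone of $v$ are known by round $3200p_kW_v$. (If $s'\le0$, they are known from the start.) From then on, the first unfinished match of the cone is ready. While $v$ remains the target, every work slot of $k$ therefore draws a sample of the cone. The cone requires at most $10W_v$ samples, so a further $1000p_kW_v$ rounds suffice. This proves the claim.

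By (2), any $p_k$ consecutive rounds contain at most two visit slots of $k$. Arm $k$ thus receives at most $8400W_v$ visits while $v$ is its target. Its successive targets are distinct matches in which it sits. Every other pull that it receives while needed is a sample for one of its seats. Adding these counts gives at most $A_k$. □

**Lemma C.3.** *In the ideal run, the following hold.*

1. *By round $C_0dK2^S$, the tournament is over and no arm is owed. Every arm $k\ne w_S$ has then received exactly $A_k$ pulls, and it receives no more.*
2. *Each pull of arm $k$ occurs at most $p_k$ rounds after its previous pull, or after round $0$ for its first pull.*

*Proof.* By Lemma C.2 and the definition of being owed, arm $k$ receives at most $A_k$ pulls while needed or owed. Until the tournament is over and no arm is owed, every common slot is used for such a pull. The first $C_0dK2^S$ rounds contain at least $4\cdot10^5dK2^S>\sum_kA_k$ common slots. A losing arm remains owed until it has exactly $A_k$ pulls, and is never pulled afterwards. This proves part 1.

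An arm is pulled only while it is needed, owed or the winner. These rounds form an initial interval, and within it the arm is pulled in all its visit slots. Part 2 follows from (2). □

### C.2. Quality of the Seated Arms

Write $\Delta(y)$ for the gap of a possibly random arm $y$.

**Lemma C.4.** *For every $s\le S$, we have $\mathbb E\Delta(w_s)\le22\cdot2^{-s/2}$. The occupant $y$ of any given seat of $v=(s,h,i)$ satisfies*

$$\mathbb E\Delta(y)=O\Big(\sqrt{(S-s+1)\,2^d/W_v}\Big).\tag{6}$$

*Proof.* Condition on the occupants of a match $v$. The errors of its empirical means are then independent and sub-Gaussian with variance proxy $1/n_v$. Each has expected absolute value at most $n_v^{-1/2}$. Let $o$ be the output.

In a knockout match, $\Delta(o)$ exceeds the gap of any occupant by at most the sum of the three absolute errors. For the occupant $y$ of any given seat,

$$\mathbb E\Delta(o)\le\mathbb E\Delta(y)+3n_v^{-1/2}.\tag{7}$$

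In a screening match with incumbent $y$ and champion $w$, let $Z$ be the champion's error minus the incumbent's. The champion wins exactly when $\Delta(y)-\Delta(w)+Z>\theta_s$. Hence

$$\Delta(o)\le\Delta(y)+(Z-\theta_s)^+,\qquad\Delta(o)\le\Delta(w)+\theta_s+|Z|.\tag{8}$$

Since $\Pr(Z>u)\le e^{-2^su^2/4}$ for $u\ge0$, and $2^s\theta_s^2/4=S-s$,

$$\mathbb E(Z-\theta_s)^+\le\int_0^\infty e^{-2^s(\theta_s+u)^2/4}\,du\le\sqrt\pi\,2^{-s/2}e^{-(S-s)}=\sqrt\pi\,2^{-S/2}\Big(\frac{\sqrt2}e\Big)^{S-s}.$$

Position $k^*$ initially holds an optimal arm. Summing the first inequality of (8) along this position gives $\mathbb E\Delta(x_{k^*,s})\le4\cdot2^{-S/2}$. Now apply (7) along the path from this position to the root of stage $s$:

$$\mathbb E\Delta(w_s)\le4\cdot2^{-S/2}+3\cdot2^{-s/2}\sum_{h\ge1}2^{-\lfloor h/2\rfloor/2}\le22\cdot2^{-s/2}.$$

For $s\le0$ the same bound holds because gaps are at most one.

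The champion seated in $(s,h,i)$ has index at least $s-d+\min\{h,d\}-1$. Its expected gap is therefore $O(\sqrt{2^d/W_v})$, which proves (6) for champion seats.

Comparing the output with that champion, by (7) or the second inequality of (8), shows that the output of $v$ also satisfies (6). Here we use $n_v^{-1/2}\le2^{-s/2}\le\sqrt{2^d/W_v}$.

Any other seat holds an initial arm or the output of a match one stage or one height lower. For an initial arm, $W_v=2\le2^d$, and (6) is trivial. Otherwise the supplying match has weight at least $W_v/2$ and stage at least $s-1$. The bound on its output then implies (6), with a larger absolute constant. □

### C.3. Proofs of the Main Theorems

*Proof of Theorem 4.1.* Since $C_0dK2^S\le T$, Lemma C.3(1) shows that every ideal run has

$$T_k(T)=A_k\quad(k\ne w_S),\qquad T_{w_S}(T)=T-\sum_{k\ne w_S}A_k.\tag{9}$$

These counts depend only on the table. If $\boldsymbol r\le\boldsymbol m$, then $p_k\le m_k$ for all $k$. By Lemma C.3(2), every arm is available whenever it is called for, so the actual run equals the ideal run. This proves part 1.

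For part 2, let $\boldsymbol m\in\mathcal M$ and suppose that only arm $k$ lies. The reported load is at most $\lambda+1/b\le4/5$. If $r_k<m_k$, its pull count is still given by (9).

If $r_k>m_k$, the actual run follows the ideal run until TFA first calls for an arm that has left. By Lemma C.3(2), that arm can only be $k$, and it receives no further pulls. Its count is thus at most that in (9). No lie helps on any table.

For part 3, (9) gives

$$R_T\le T\,\mathbb E\Delta(w_S)+\mathbb E\sum_k\Delta_kA_k .$$

The first term is at most $22T/\sqrt n$ by Lemma C.4. The second is $O(dKn)$ by Lemma C.1(3).

To obtain the other bound on the second term, note that $W_v^{1/2}\le2^{(s+h)/2}$ and $n_vW_v^{-1/2}\le2^{(s+h)/2}$. By (1) and (6), a match $(s,h,i)$ contributes $O(\sqrt{S-s+1}\;2^{(s+d+h)/2})$. There are $2^{J-h}$ matches of each stage and height. Hence

$$\mathbb E\sum_k\Delta_kA_k=O\Big(K\sum_{s=1}^S\sqrt{S-s+1}\;2^{(s+d)/2}\sum_{h\ge0}2^{-h/2}\Big)=O\big(K2^{(S+d)/2}\big).$$

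This is $O(K\sqrt{Ln})$, because $2^d\le2L$. □

*Proof of Theorem 4.2.* Let $n$ be the largest power of two not exceeding $T/(2C_0K\sqrt L)$. Since $d\le1+\log_2L\le2\sqrt L$, we have $C_0dKn\le T$. Theorem 4.1 then gives regret $O(\sqrt{KT}L^{1/4})$.

Taking instead the largest power of two not exceeding $(T/(C_0dK))^{2/3}$ gives regret $O((dK)^{1/3}T^{2/3})$.

If either choice leaves no $n\ge2$, the corresponding bound is $\Omega(T)$. It is then met by always pulling arm 1, which is truthful.

Finally, $\sqrt{KT}L^{1/4}\le K^{1/3}T^{2/3}$ exactly when $T\ge KL^{3/2}$. Theorem 3.2 supplies the matching lower bound. □

## D. Proofs for Discounting Arms

*Proof of Theorem 4.3.* Write $g_t=2^{-t/H}$. Then $g_t\ge1/2$ for $t\le H$, and $\sum_{t\ge1}g_t\le H/\ln2<3H/2$.

**Lower bound.** Consider a truthful mechanism with worst-case regret $R$. Take $n=\lceil4H/K\rceil\le5H/K$, so that $nb\le5H/L\le H/2\le T/2$.

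If $R\le T/(64\sqrt n)$, Lemmas B.1 and B.2 give $\mathbb E^\infty_{\boldsymbol0}U_k\ge3n/8$ for every $k$. The expected utilities would then sum to at least $3H/2>\sum_tg_t$, which is impossible. Hence $R=\Omega(T\sqrt{K/H})$.

If $H\le T/\sqrt L$, this is already $\Omega(\sqrt{KT}L^{1/4})$. Otherwise, repeat the proof of Theorem 3.2 with $\eta=0$. The integer $n$ chosen there is at most $T/(K\sqrt L)$, so $nb\le H$. Inequality (4) is replaced by

$$\mathbb E^\infty_{\Delta\boldsymbol e_j}T_k(T)\ge\mathbb E^\infty_{\Delta\boldsymbol e_j}U_k\ge\frac n2P^k_{\Delta\boldsymbol e_j}(E_k).$$

The rest of that proof gives $R=\Omega(\sqrt{KT}L^{1/4})$.

**Upper bound.** Let $n=2^S$ be the largest power of two not exceeding

$$\min\Big\{\frac T{2C_0K\sqrt L},\ \frac H{3C_0dK}\Big\}.$$

If there is no such $n\ge2$, always pulling arm 1 meets the bound.

Modify TFA so that allowances are paid in utility. A losing arm $k$ that is no longer needed has a balance $\beta$, equal to $A_k$ minus its utility so far. Initially $\beta\ge0$, by Lemma C.2 and $g_t\le1$. The arm is owed until its account is closed. When Algorithm 1 selects an owed arm in round $t$, proceed as follows.

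- If $\beta>g_t$, pull it.
- Otherwise, pull it with probability $\beta/g_t$ and close its account in either case. If it is not pulled, make the decision for round $t$ again.

Lemmas C.2 and C.3(2) are unaffected, because during the tournament an owed arm uses only its own visit slots.

In the first $H$ rounds of an ideal run, every pull is worth at least $1/2$. In these rounds arm $k$ therefore receives at most $2A_k+1\le3A_k$ pulls while needed or owed. These rounds contain more than $3\sum_kA_k$ common slots. As in Lemma C.3, the tournament ends and all accounts close by round $H\le T$.

The final randomized payment to an arm has conditional expectation equal to its balance. Given the table, each loser $k$ thus has expected utility exactly $A_k$. The winner has expected utility $\sum_{t\le T}g_t-\sum_{k\ne w_S}A_k$. These values do not depend on the reports. The comparison between actual and ideal runs in the proof of Theorem 4.1, using the same coin tosses, now proves truthfulness.

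Each loser is pulled at most $3A_k$ times, so the regret remains $O(T/\sqrt n+K\sqrt{Ln})$. Substituting $n$ and using $d=O(\ln L)$ completes the proof. □

## E. Discussion on the Incentive Model

1. **Other forms of negotiation.** Suppose each arm sends an arbitrary message that depends on its patience, and that these strategies form an equilibrium on every instance. Composing the learner's rule with the strategies gives a truthful mechanism. Theorem 3.2 therefore also applies to such protocols.

2. **Coalitions.** By Theorem 4.1(1), a group of arms gains nothing by understating patience while the reported load stays at most $4/5$. If the learner may cancel the game above that load, no joint understatement is profitable. Without this option, we make no claim about groups that overload the calendar.

3. **Limitations.** TFA makes understatement useless but does not penalize it. Its constants are large, and we have not tuned or tested it numerically. We have not closed the factor $\ln^{1/3}(2L)$ for $T<KL^{3/2}$, or the factor $\sqrt{\ln L}$ in Theorem 4.3.
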